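# POLICY IMPROVEMENT FOR RESTARTING PROBLEMS: ONE RESTARTING STATE VERSUS TWO

Claude

*Autonomous unpublished manuscript*

Katehakis and Veinott (1987) showed that the Gittins index of a state is the value of a restarting problem, and that Beale's method of finding the index amounts to policy improvement for that problem. We determine how many iterations this method can take. For a project with $S$ states it stops within $S(S+1)/2$ iterations, whatever the discount factor and the initial policy. The order is sharp: with a discount factor near one and a suitable initial policy, at least $S^2/16-1$ iterations can be needed. Now suppose that one may restart in either of two states, so that the value of restarting is the larger of their indices. Then, again with a discount factor near one and a suitable initial policy, policy improvement can need $2^{S/2-1}-1$ iterations for every even $S\ge 8$. The exponential growth is due to one feature of the improvement step. If continuing is compared with the current restarting action instead of the best one, then $O(S^2)$ iterations suffice for every set of restarting states and every discount factor.

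**1. Introduction and summary.** A project is a Markov chain with rewards, here with $S<\infty$ states and a discount factor $0<a<1$. Gittins and Jones (1974) attached an index $m_i$ to each state $i$ and proved that it is optimal to work on a project whose current index is largest. Katehakis and Veinott (1987) identified $m_i$ with the maximum value in state $i$ of the *restart-in-$i$ problem*. In that problem one may, in any period, return the project to $i$ before operating it.

They also noted that the method of Beale (1979) for finding $m_i$ is equivalent to Howard's (1960) policy improvement method applied to this problem. The running time they quote for policy improvement, $O(S^3)$ per project, is the cost of a bounded number of policy evaluations by elimination. How many evaluations can the method actually require? And since the largest-index rule needs only the largest of several indices, what happens if one offers several restarting states at once? These questions do not appear to have been studied. They also concern replacement problems, such as Howard's automobile example, in which one either keeps a machine or trades it for one of several on offer.

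Put $H\equiv 1/(1-a)$. The results of Ye (2011), Hansen et al. (2013) and Scherrer (2016) on general Markov decision chains give $O(SH\log H)$ iterations for the restart-in-$i$ problem. Scherrer (2016) and Akian and Gaubert (2013) also give bounds in terms of transience or return times, but these can be arbitrarily large here. The general bound for two actions per state that is free of such parameters is $O(2^S/S)$ (Mansour and Singh 1999).

No general polynomial bound is possible. Building on Friedmann (2009), Fearnley (2010) and Hollanders et al. (2012) gave exponential examples, and Zhong and Ye (2026) have given deterministic ones with two actions per state. Linear bounds are known for ordinary stopping problems (Chandrasekaran 1970, Bokanowski et al. 2009) and for certain PageRank problems (Hollanders et al. 2011). In those cases the decisions change monotonically. In a restarting problem they need not, because the reward for stopping is the value of the current policy in state $i$, and this rises as the method proceeds.

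In §2 we describe policy improvement in terms of reward rates. In §3 we show that with one restarting state it takes at most $S(S+1)/2$ iterations, and that $S\lceil\log_4(H^2/\epsilon)\rceil$ iterations reduce the error in the index to at most $\epsilon$ times its initial size. In §4 we show that the quadratic bound has the right order. In §5 we show that with two restarting states the method can take exponentially many iterations, although two of the three actions are then the same in all states. Both lower bounds use discount factors near one and specified initial policies. In §6 we show that a small change in the improvement step restores a quadratic bound for any number of restarting states.

**2. Restarting problems and reward rates.** Let $I$ be the set of states, $r=(r_j)$ the vector of rewards and $P\equiv(ap_{jl})$ the discounted transition matrix, with rows $P_j$ and elements $P_{jl}$. For nonempty $B\subseteq I$, the *restart-in-$B$ problem* has the optimality equation

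$$v_j=\max\Big(r_j+P_jv,\ \max_{b\in B}\,(r_b+P_bv)\Big),\qquad j\in I. \tag{1}$$

The *policy* $(C,b)$, where $C\subseteq I$ and $b\in B$, continues in the states of $C$ and restarts in $b$ from all others.

Start the project in $j$, operate it once, and go on until it is in a state outside $C$. Let $R_j^C$ be the expected discounted reward earned and $t_j^C\in[1,H]$ the expected discounted number of periods used. Call $\rho_j^C\equiv R_j^C/t_j^C$ the *rate* of $j$, and call

$$q_j^C(\lambda)\equiv R_j^C-\lambda t_j^C=t_j^C(\rho_j^C-\lambda)$$

its *margin* at the charge $\lambda$ per period. The vector $q=q^C(\lambda)$ is the unique solution of

$$q_j=r_j-\lambda+\sum_{l\in C}P_{jl}q_l,\qquad j\in I. \tag{2}$$

We write $w_j\equiv q_j$ for $j\in C$ and $w_j\equiv0$ otherwise.

The *charge of the policy* $(C,b)$ is $\lambda=\rho_b^C$, the unique root of $q_b^C(\lambda)=0$. Its *margins* are $q=q^C(\lambda)$ at that charge. Put $v_j=H\lambda+w_j$. Then (2) gives $r_j+P_jv=H\lambda+q_j$ for all $j$, so $v$ is the value of the policy and $H\lambda$ is its value of restarting. Hence an *iteration* of policy improvement chooses $b'\in B$ maximizing $q_{b'}$ and a set $C'$ with

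$$\{j:q_j>q_{b'}\}\subseteq C'\subseteq\{j:q_j\ge q_{b'}\}. \tag{3}$$

The *lagged method* chooses $b'$ in the same way, but compares continuing with the old restarting action, whose margin is zero:

$$\{j:q_j>0\}\subseteq C'\subseteq\{j:q_j\ge 0\}. \tag{4}$$

The two methods coincide when $B=\{i\}$. Ties in (3) and (4) may be broken arbitrarily.

Both methods stop at a *final* policy, i.e., one with $q\ge0$ on $C$ and $q\le 0$ on $B\cup(I\setminus C)$. The value of a final policy satisfies (1). Conversely, an optimal policy is final if $B$ is a singleton or $C\ne I$.

We need some standard facts about stopping. The contraction $q\mapsto r-\lambda+Pq^+$ is monotone and has a unique fixed point $q^*(\lambda)$. By (2), this fixed point majorizes every $q^C(\lambda)$ and equals $q^D(\lambda)$ for $D=\{j:q_j^*(\lambda)\ge0\}$. Thus, on setting $\mu_j\equiv\max_C\rho_j^C$ and $D(\lambda)\equiv\{j:\mu_j\ge\lambda\}$, we have

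$$q^*(\lambda)=\max_Cq^C(\lambda)=q^{D(\lambda)}(\lambda),\qquad D(\lambda)=\{j:q^*_j(\lambda)\ge0\}. \tag{5}$$

Proposition 2 of Katehakis and Veinott (1987) states that $m_j$ is the maximum value in $j$ of the restart-in-$j$ problem, so $m_j=H\mu_j$. A final policy has $q=q^*(\lambda)$ and $\max_{b\in B}q_b=0$, so its value of restarting is $\max_{b\in B}m_b$.

PROPOSITION 1. (Comparison). *If $q^C(\lambda)$ is nonnegative on $C'\setminus C$ and nonpositive on $C\setminus C'$, then $q^{C'}(\lambda)\ge q^C(\lambda)$.*

PROOF. By (2), $q=q^C(\lambda)$ satisfies $q_j\le r_j-\lambda+\sum_{l\in C'}P_{jl}q_l$. The right-hand side is a monotone contraction with fixed point $q^{C'}(\lambda)$. Iterating it gives the result. ■

**3. A quadratic bound for one restarting state.** Let $(C_k,b_k)$, $k=0,1,\dots$, be the policies generated by the lagged method, with charges $\lambda_k$ and margins $q^k$. The next two results hold for every $B$.

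PROPOSITION 2. (Monotone Charges). *We have $\lambda_{k+1}\ge\lambda_k$, with strict inequality if $\max_{b\in B}q^k_b>0$. Also $C_l\subseteq D(\lambda_k)$ for all $l>k$.*

PROOF. By (4) and Proposition 1,
$$q_{b_{k+1}}^{C_{k+1}}(\lambda_k)\ge q^k_{b_{k+1}}=\max_{b\in B}q_b^k\ge0,$$
which proves the first assertion. By (4) and (5), $C_l\subseteq D(\lambda_{l-1})\subseteq D(\lambda_k)$. ■

Thus a state whose index has been passed never returns. The difficulty lies with the other states, which can be discarded many times. We control them by fixing a set $D$ and ranking its states by their rates $\rho^D$, rather than by their indices. This ranking does not depend on the charge, and the method acquires and retains states in that order for as long as their rates exceed the charge.

PROPOSITION 3. (Catching Up). *Suppose $C_l\subseteq D$ for all $l\ge k_0$, and let $n$ be the number of states of $D$ that are missing from at least one of these sets. Then for each $k\ge k_0+n$, the set $C_k$ contains every $j\in D$ with $\rho_j^D>\lambda_k$, and $q^k\ge q^D(\lambda_k)$.*

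PROOF. Fix $k\ge k_0+n$. Of the $n$ states in question, let $j_1,\dots,j_p$ be those with $\rho^D_j>\lambda_k$, in nonincreasing order of $\rho^D_j$. We show by induction on $l=k_0,\dots,k$ that $C_l$ contains $j_1,\dots,j_s$, where $s=\min(l-k_0,p)$. This is vacuous for $l=k_0$.

Suppose it holds for some $l<k$, and let $j=j_t$ with $t\le\min(s+1,p)$. A state $u\in D\setminus C_l$ is either one of $j_{s+1},\dots,j_p$ or satisfies $\rho_u^D\le\lambda_k$. In both cases $\rho_u^D\le\rho_j^D$. Hence at the charge $\lambda=\rho_j^D$, the vector $q^D(\lambda)$ is nonpositive on $D\setminus C_l$. Proposition 1 gives $q_j^{C_l}(\lambda)\ge q_j^D(\lambda)=0$. Therefore

$$\rho_j^{C_l}\ge\rho_j^D>\lambda_k\ge\lambda_l,$$

so $q_j^l>0$ and $j\in C_{l+1}$. This completes the induction and proves the first assertion. It follows that $q^D(\lambda_k)$ is nonpositive on $D\setminus C_k$, and Proposition 1 gives the second. ■

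THEOREM 4. (One Restarting State). *For every $0<a<1$ and every initial policy, policy improvement solves the restart-in-$i$ problem in at most $S(S+1)/2$ iterations. Moreover, for $0<\epsilon<1$, every iterate with $k\ge S\lceil\log_4(H^2/\epsilon)\rceil$ satisfies*

$$0\le m_i-H\lambda_k\le\epsilon\,(m_i-H\lambda_0).$$

PROOF. Since $q_i^k=0$, adding $i$ to $C_k$ changes neither $\lambda_k$ nor $q^k$. So assume that $i\in C_k$ for all $k$.

The sets $D(\lambda_k)$ are nonempty and nested. Let $D$ be one of them, first occurring at $k=k_1$. Proposition 3 applies with $k_0=k_1+1$ and $n\le|D|-1$. So if $k\ge k_1+|D|$ and $D(\lambda_k)=D$, then by (5),

$$q^k=q^*(\lambda_k)\quad\text{and}\quad\{j:q_j^k>0\}\subseteq C_k\subseteq\{j:q_j^k\ge0\}. \tag{6}$$

The policy is then final. Thus at most $|D|$ nonfinal policies have $D(\lambda_k)=D$. Summing over the possible sizes of $D$ gives $S(S+1)/2$.

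For the second assertion we show that $S$ iterations achieve at least one step of Dinkelbach's (1967) method, and then use the product argument of Radzik (1992). Put $f(\lambda)\equiv q_i^*(\lambda)$ and $t(\lambda)\equiv t_i^{D(\lambda)}$. Let $f,t$ be their values at $\lambda=\lambda_k$, and $f',t'$ their values at $\lambda'=\lambda_{k+S}$. Both $f$ and $f'$ are nonnegative. Proposition 3 with $D=D(\lambda)$ and $k_0=k+1$ gives

$$0=q_i^{k+S}\ge q_i^{D(\lambda)}(\lambda')=f-t(\lambda'-\lambda).$$

Hence by (5),

$$f\ge q_i^{D(\lambda')}(\lambda)=f'+t'(\lambda'-\lambda)\ge f'+t'f/t.$$

Thus $ft\ge f't+ft'\ge2(ftf't')^{1/2}$, and so $f't'\le ft/4$. (If $f=0$, then $f'=0$.) Also (5) gives $\mu_i-\lambda\le f(\lambda)\le H(\mu_i-\lambda)$ for $\lambda\le\mu_i$. Since $1\le t(\lambda)\le H$, we obtain
$$\mu_i-\lambda_{nS}\le4^{-n}H^2(\mu_i-\lambda_0)$$
for each $n$. The result follows because the charges are nondecreasing. ■

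**4. Sharpness of the quadratic bound.** The next example contains a chain of states that enter the continuation set one per iteration. When the chain is complete, a rise in the charge removes all of it, and the process repeats. To keep that rise from coming early, two further states take turns holding the charge down. Each new member of the chain brings back the one that was just discarded.

THEOREM 5. (Quadratic Lower Bound). *For each $S\ge12$ there are an $S$-state project, a discount factor and an initial policy for which policy improvement for the restart-in-$i$ problem needs at least $S^2/16-1$ iterations to attain the value $m_i$ in state $i$. The project is acyclic apart from two absorbing states.*

PROOF. *Realizing a triangular system.* Write $\Gamma\equiv-H\lambda$. Let $z$ and $d$ be absorbing states with rewards $0$ and $-1$. If $z\in C$ and $d\notin C$, then

$$q_z=\Gamma,\qquad q_d=-1+\Gamma/H. \tag{7}$$

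So $z$ remains in $C$ and $d$ remains outside as long as $0<\Gamma<1$.

Order the other states and consider any system

$$q_j=\beta_j\Gamma-c_j+\sum_{l<j}\pi_{jl}w_l,\qquad\beta_j>0,\quad c_j\ge0,\quad\pi_{jl}\ge0. \tag{8}$$

Choose $\theta_j>0$ successively so that $\theta_j(\beta_j+\sum_{l<j}\pi_{jl}/\theta_l)\le1$. Put $1-a=\frac12\min_j\theta_j\beta_j$, $r_j=-\theta_jc_j$, and

$$P_{jl}=\theta_j\pi_{jl}/\theta_l\ \ (l<j),\qquad P_{jz}=\theta_j\beta_j-(1-a),\qquad P_{jd}=1-\theta_j\beta_j-\sum_{l<j}P_{jl}.$$

These elements are nonnegative and sum to $a$. By (2) and (7), the margin of $j$ in this project is $\theta_j$ times the solution of (8). The method uses only the signs of the margins and the root of $q_i$, so it suffices to exhibit a system (8).

*The system.* Fix integers $K,L\ge1$. Let $\eta>0$ be small and put $\kappa\equiv\eta^{5K+4}$. Besides $i,z,d$, there are chain states $x_1,\dots,x_L$ and, for each *stage* $s=1,\dots,K$, four states $g_s,h_s,y_s^0,y_s^1$. Writing states as arguments, let

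$$\begin{aligned}
q(g_s)&=\Gamma-\eta^{3s+1},\qquad q(h_s)=\Gamma-\eta^{3s+2},\\
q(x_1)&=\kappa(\Gamma-1)+\sum_s\eta^{2s}w(g_s),\\
q(x_j)&=\kappa(\Gamma-1)+w(x_{j-1}),\qquad j>1,\\
q(y_s^e)&=(1+e)\Gamma-\eta^{3s}+2\eta^{-2s}\sum_{j\not\equiv e\ (\mathrm{mod}\ 2)}w(x_j),\qquad e=0,1,\\
q(i)&=\kappa\Gamma+\sum_s\eta^{3s}\big[w(y_s^0)+w(y_s^1)+\eta\, w(g_s)+\eta^2w(h_s)\big].
\end{aligned}$$

All rewards are nonpositive and $r_i=0$, so $m_i=0$. A policy's value in $i$ is $-\Gamma$, where $\Gamma$ is the root of the strictly increasing affine function $q(i)$.

For $1\le l\le L+2$, let $C(s,l)$ consist of $i,z,g_s,h_s$, all states of the stages after $s$, the chain states $x_1,\dots,x_{\min(l,L)}$, and a set $Y$. Here $Y=\{y_s^0,y_s^1\}$ if $l=1$, $Y=\{y_s^{\,l\bmod2}\}$ if $2\le l\le L+1$, and $Y=\emptyset$ if $l=L+2$.

Start from $C(1,1)$. In what follows, $K$ and $L$ are fixed, $\eta\downarrow0$, and the error terms are uniform in $0\le\xi\le2$. There are finitely many cases, so one sufficiently small $\eta$ serves for all.

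*Step 1: $C(s,l)$ is followed by $C(s,l+1)$ for $l\le L+1$.* Put $\Gamma=\eta^{3s}\xi$ and $n=\min(l,L)$. Then $w(x_j)=\eta^{5s}(\xi+O(\eta))$ for $j\le n$, so

$$q(y_s^e)=\eta^{3s}(\sigma_e\xi-1+O(\eta)), \tag{9}$$

where $\sigma_e=n+1$ if $e\equiv n\pmod 2$ and $\sigma_e=n+2$ otherwise. For $t>s$ we have $\eta^{3t}w(y_t^e)=O(\eta^{t+5s})$. All terms of $q(i)$ other than those from $Y$ are therefore $O(\eta^{6s+1})$, and

$$q(i)=\eta^{6s}\Big[\sum_{e:\,y_s^e\in Y}(\sigma_e\xi-1)+O(\eta)\Big].$$

The root is $\xi=2/5+O(\eta)$ if $l=1$, and $\xi=1/(l+1)+O(\eta)$ otherwise.

At this root, $g_s$, $h_s$, all states of later stages, and the $x_j$ with $j\le l+1$ have positive margins. The remaining chain states and all states of earlier stages have negative margins.

If $l=1$, then (9) gives $q(y_s^0)>0>q(y_s^1)$. If $l>1$, the single member of $Y$ has a negative margin, because $q(i)=0$ and the other terms of $q(i)$ have a positive sum. Its partner has $\sigma_e=l+2$ if $l\le L$ and $\sigma_e=l$ if $l=L+1$. By (9), the partner's margin is positive in the first case and negative in the second. This proves the claim.

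*Step 2: the chain is discarded.* For $C(s,L+2)$ put $\Gamma=\eta^{3s+1}\xi$. Then

$$q(g_s)=\eta^{3s+1}(\xi-1),\qquad q(x_j)=\eta^{5s+1}(\xi-1+O(\eta^2))\quad\text{for all }j,$$

$$q(i)=\eta^{6s+2}\big[\Lambda(\xi-1)+\eta\xi+O(\eta^2)\big],\qquad\Lambda\equiv1+2L\sum_{t>s}\eta^{t-s-1}.$$

Since $1\le\Lambda=O(1)$, the root satisfies $1-\xi=\eta/\Lambda+O(\eta^2)$, which is positive and of exact order $\eta$. Thus $g_s$ and every chain state have negative margins. So do $y_s^0,y_s^1$ and all states of earlier stages. The margins of $h_s$ and of $g_t,h_t$ for $t>s$ are positive. Hence the next continuation set consists of $i,z,h_s$, all $g_t,h_t$ with $t>s$, and some subset of the $y_t^e$ with $t>s$.

*Step 3: the next stage begins.* For any set of the kind just described, put $\Gamma=\eta^{3s+2}\xi$. Then $q(i)=\eta^{6s+4}(\xi-1+O(\eta))$, so $\xi=1+O(\eta)$. All states of later stages have positive margins. Since $q(i)=0$, the margin of $h_s$ is negative. So are those of the other states of stages $1,\dots,s$ and of $x_2,\dots,x_L$. If $s<K$, then $q(x_1)=\eta^{5s+4}(1+O(\eta))>0$, and the next set is $C(s+1,1)$.

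Each stage thus accounts for $L+3$ policies, and all of them have $0<\Gamma<1$. So at least $K(L+3)$ iterations are needed to attain $m_i=0$. Given $S\ge12$, let $K$ be an integer nearest $S/8$ and put $L=S-4K-3\ge1$. The project then has $S$ states, and

$$K(L+3)=\frac{S^2-(S-8K)^2}{16}\ge\frac{S^2}{16}-1.\qquad■$$

**5. An exponential bound for two restarting states.** With two restarting states, the threshold $q_{b'}$ in (3) can be positive, and Proposition 3 no longer applies. We make the threshold alternate between a small value, which admits exactly one new state, and a large value, which removes all less valuable ones. The continuation set then counts in binary.

Binary counters of this general kind go back to Friedmann (2009) and Fearnley (2010). The device of hiding a large gain behind a small margin by means of a nearly absorbing loop is also found in Fearnley's example. Here the two restarting actions perform all the timing and resetting, and each binary digit needs only two states.

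THEOREM 6. (Two Restarting States). *For each even $S\ge8$ there are an $S$-state project, a discount factor and an initial policy for which policy improvement for the restart-in-$\{i,i'\}$ problem takes at least $2^{S/2-1}-1$ iterations. The transition matrix has $O(S)$ nonzero elements and no cycles other than loops, and each number in the data is a rational with $O(S\log S)$ bits.*

PROOF. Write $S=2n+4$, so $n\ge2$, and put

$$W_p\equiv(16n)^p,\qquad\eta_p\equiv8(64n)^{-p},\qquad1-a\equiv\tfrac18(64n)^{-n}.$$

Let $z$ and $d$ be as in (7). The other states are as follows, with $p=1,\dots,n$.

| State | Reward | Nonzero elements of its row of $P$ |
|---|---|---|
| $u_p$ | $8\cdot4^{-p}$ | $1-\eta_p$ to $u_p$, and $\eta_p-(1-a)$ to $d$ |
| $u_p'$ | $(8-6n)4^{-p}$ | $1-\eta_p$ to $u_p$, and $\eta_p-(1-a)$ to $d$ |
| $i$ | $-2W_n-1$ | $1/(2n)$ to each $u_p$, and $a-\frac12$ to $z$ |
| $i'$ | $-2W_n$ | $1/(2n)$ to each $u'_p$, and $a-\frac12$ to $z$ |

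No transition enters $i$ or $i'$. Their membership in $C$ therefore affects no margin, and we ignore it. Every set $C$ below contains $z$, omits $d$, and contains $u_p'$ only if it contains $u_p$. For such a set, with $\Gamma\equiv-H\lambda$, equations (2) and (7) give

$$q(u_p)=\begin{cases}8\cdot4^{-p}+\Gamma/H,&u_p\notin C,\\ (8\cdot4^{-p}+\Gamma/H)/\eta_p,&u_p\in C,\end{cases}\qquad q(u_p')=q(u_p)-6n4^{-p}, \tag{10}$$

$$q(i)=\frac\Gamma2-2W_n-1+\frac1{2n}\sum_pw(u_p),\qquad q(i')=\frac\Gamma2-2W_n+\frac1{2n}\sum_pw(u_p'). \tag{11}$$

Suppose $2W_n\le\Gamma\le5W_n$. Then $0<\Gamma/H<4^{-n}$, so $q(d)<0$, and (10) yields

$$8\cdot4^{-p}<q(u_p)<9\cdot4^{-p}\quad\text{and}\quad q(u_p')<0\qquad\text{if }u_p\notin C, \tag{12}$$

$$W_p<q(u_p)<\tfrac98W_p\quad\text{and}\quad\tfrac12q(u_p)<q(u_p')<q(u_p)\qquad\text{if }u_p\in C. \tag{13}$$

The last term in each equation of (11) thus lies in $[0,\frac9{16}W_n]$. So $q(i)$ and $q(i')$ are both negative at $\Gamma=2W_n$ and both positive at $\Gamma=5W_n$. Hence the charges of $(C,i)$ and $(C,i')$ correspond to values of $\Gamma$ in this range, and (12) and (13) hold for the margins of either policy.

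For $X\subseteq\{1,\dots,n\}$, put

$$C_X\equiv\{z\}\cup\{u_s,u_s':s\in X\},\qquad\Delta_X\equiv1-3\sum_{s\in X}4^{-s}\in(0,1].$$

Suppose $X\ne\{1,\dots,n\}$ and let $p$ be the least positive integer outside $X$. Since $3\sum_{s<p}4^{-s}=1-4^{1-p}$ and $3\sum_{p<s\le n}4^{-s}<4^{-p}$,

$$3\cdot4^{-p}<\Delta_X\le4\cdot4^{-p}. \tag{14}$$

*First iteration.* For the policy $(C_X,i)$ we have $q(i)=0$, so (10) and (11) give $q(i')=\Delta_X$. The new restarting state is $i'$ and the threshold is $\Delta_X$. All members of $C_X$ have margins above one, and remain. By (12) and (14), $u_p$ enters. Any other $u_s\notin C_X$ has $s>p$ and margin below $\frac94\cdot4^{-p}$, so it stays out. The state $d$ and the $u_s'\notin C_X$ have negative margins. The new policy is therefore $(C_X\cup\{u_p\},i')$.

*Second iteration.* Now $q(i')=0$ and $q(i)=q(u_p)/(2n)-\Delta_X$. By (13),

$$7W_{p-1}<q(i)<\tfrac12q(u_p).$$

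The new restarting state is $i$ and the threshold is $q(i)$. The states $u_s,u_s'$ with $s<p$ have margins below $\frac98W_{p-1}$, and leave. Those with $s\notin X\cup\{p\}$ have margins below $9/4$, and stay out, as does $d$. Those with $s\in X\cup\{p\}$ and $s\ge p$ have margins above $\frac12q(u_p)$, and so does $z$. The new policy is therefore $(C_{X'},i)$, where

$$X'=(X\cup\{p\})\setminus\{1,\dots,p-1\}.$$

All these comparisons are strict, and the two iterations add one to $\sum_{s\in X}2^{s-1}$. Starting from $(C_\emptyset,i)$, the method reaches $X=\{1,\dots,n\}$ after $2(2^n-1)$ iterations. That policy still has $q(i')=\Delta_X>0$, so at least $2^{n+1}-1$ iterations are taken. ■

**6. Comparison of improvement rules.** *The lagged method.* Rule (3) differs from rule (4) in also rejecting states whose margins are positive but less than that of the new restarting action. Without this feature, the behavior in Theorem 6 cannot occur.

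THEOREM 7. (Any Number of Restarting States). *For every nonempty $B$, every $0<a<1$ and every initial policy $(C,b)$, the lagged method solves the restart-in-$B$ problem, and so finds $\max_{b\in B}m_b$, in at most $S(S+3)/2+S|B|$ iterations.*

PROOF. Let $D$ be one of the sets $D(\lambda_k)$, first occurring at $k=k_1$. Consider the nonfinal policies with $D(\lambda_k)=D$ and $k\ge k_1+|D|+1$. Proposition 3, now with $n\le|D|$, shows that each of them satisfies (6). Hence $q^k=q^D(\lambda_k)$, and so $\lambda_k=\rho^D_{b_k}$.

Since such a policy is not final, (6) also forces $\max_{b\in B}q_b^k>0$. Thus $\lambda_{k+1}>\lambda_k$ by Proposition 2. These policies therefore have distinct charges, and hence distinct restarting states. So at most $|D|+1+|B|$ nonfinal policies have $D(\lambda_k)=D$. Sum over $|D|=1,\dots,S$. ■

*Replacement problems.* Let the states of $B$ represent the machines on offer, with purchase prices included in their rewards and with no transitions into them. Suppose that trading in a machine in state $j\notin B$ earns an additional amount $s_j$, and put $s_b=0$ on $B$. Subtracting $s$ from the value vector gives (1) with rewards $r_j+P_js-s_j$, and changes no comparison between actions. Thus Theorems 4 and 7 hold with arbitrary trade-in values and arbitrary Markovian deterioration. In this class of problems, the worst case of policy improvement is quadratic when one machine is on offer and exponential when two are.

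*Approximate indices.* In the restart-in-$i$ problem, $H\lambda_k$ is the index of the stopping time determined by $C_k$. This is the quantity that must be near $m_i$ in the approximate largest-index rule of Katehakis and Veinott (1987, Theorem 1). Their bound for successive approximations is $\lceil\ln\epsilon/\ln a\rceil$ steps, which grows linearly with $H$. The bound in Theorem 4 grows only logarithmically with $H$, though each step requires solving a linear system.

*What is not shown.* These results concern the number of iterations of policy improvement. They do not improve the worst-case operation counts for finding indices by other methods, such as those of Varaiya et al. (1985) and Gast et al. (2023). By the $O(SH\log H)$ bound cited in §1, the discount factors in Theorems 5 and 6 must tend to one as $S$ grows. We have not determined the exact joint dependence of the worst case on $S$ and $H$, nor the best constant in the quadratic bound.
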